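\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Minimax Ensemble Estimation of\\ $k$-NN Error Rates for Growing $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic error rates of $k$-NN classifiers can serve as a basis for estimating density functionals. Wisler, Moon and Berisha showed that, for fixed $k$, an ensemble estimates such an error rate from $N$ samples with mean squared error $\mathcal{O}(N^{-1})$ if the densities have $s\ge d/2$ derivatives in dimension $d$. A consistent basis expansion, however, generally needs $k$ to grow with $N$. We determine the minimax error jointly in $N$ and $k$, for every $s$ and $d$. The parametric rate is attainable if and only if $k=\mathcal{O}(N^{(4s-d)/(4s+d)})$. Beyond this point the error passes through infinitely many polynomial regimes, each of which we identify up to a constant factor. With $\omega=d/(2s+d)$, the exponent of the error then jumps from $1-\omega^2$ to $1-\omega$ when $k$ crosses $N^{1-\omega}(\log N)^{\omega}$. Below the jump, the optimal rates are attained by an ensemble over tuples of bandwidths.
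\end{abstract}

\section{Introduction}

Many divergences between two class distributions are expectations of a function of the posterior probability. They can be estimated by expanding that function in a basis whose expectations are accessible from data \cite{poly}. Wisler, Moon and Berisha \cite{wmb} took the asymptotic $k$-NN error rates $R_k$ as the basis. Building on \cite{swh,mh}, they combined classifiers trained on subsamples of several sizes. Their main theorem gives a mean squared error (MSE) of $\mathcal{O}(N^{-1})$ for each fixed $k$, when the densities have $s\ge\lceil d/2\rceil$ derivatives.

Much is known when the functional is fixed. Smooth integral functionals of a density have minimax MSE $N^{-1}+N^{-8s/(4s+d)}$, so that the parametric threshold is $d/4$ \cite{br,bm,kp}. The same threshold appears for divergences \cite{kkpw}. Berrett and Samworth \cite{bs} constructed efficient nearest neighbor estimators of two-sample functionals, and Holzmann and Meister \cite{hm} obtained the parametric rate when only the density ratio has smoothness above $d/2$. Nonsmooth functionals behave differently. The $L_1$ norm of a signal can be estimated only logarithmically faster than the signal itself \cite{lns,hjm}.

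The basis of \cite{wmb} lies between these two theories. Each $R_k$ is a smooth functional, but $R_k$ tends to the Bayes error, which is an affine function of an $L_1$ distance. Since the approximation error of an expansion generally vanishes only when more terms are added, we need to know how fast $k$ may grow. In this paper we show that the minimax MSE for $R_k$ is of order
\begin{equation}\label{eq:rate}
\max_{j\ge1}\;k^{\,j-1}N^{-\beta_j},\qquad \beta_j=\frac{2sj^2}{(2s+d)j-d},
\end{equation}
uniformly in $k\le N^{\kappa}$, for every $\kappa<2s/(2s+d)$. For fixed $k$ this is the classical rate above, for which we claim no novelty. As $k$ grows, every later term dominates in turn. We also show that the exponent of the MSE is discontinuous at the end of this range, and we locate the discontinuity including its logarithmic factor. At the smoothness $s=d/2$ used in \cite{wmb}, the parametric rate extends from fixed $k$ to $k=\mathcal{O}(N^{1/3})$ and no further. To our knowledge the dependence on $k$ has not been determined before.

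Several of our tools are borrowed. Expansion around a pilot estimate follows \cite{bm}. Retaining only some combinations of resolutions in a multilinear term is an idea from \cite{kp,rltv}, related to Smolyak's sparse grids \cite{smolyak}. The lower bounds use moment matching as in \cite{lns,cl}. For $d=1$ and even $j$, the number $\beta_j/(2j)$ is the exponent found in \cite{lns} for estimating the $L_j$ norm. The main step here is to estimate the $j$th Taylor term at the $j$th power of that rate, although the pilot error is polynomially larger than the rate itself. We do this without logarithmic loss for each fixed $j$, and with controlled constants up to $j=\log N$.

\section{Nearest Neighbor Basis Functions}

We observe $N$ independent copies $(\x_\nu,y_\nu)$ of a pair $(\x,y)\in[0,1]^d\times\{0,1\}$ with class priors $p_y$ and class densities $f_y$. Write
\[
u_y=p_yf_y,\qquad \bu=(u_0,u_1),\qquad f=u_0+u_1,\qquad \eta=u_1/f .
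\]
Throughout, $k=2q+1$ is odd. With fair tie-breaking, an even $k$ has the same asymptotic error as $k-1$. The asymptotic error rate \cite{ch}, denoted $R_k(\infty)$ in \cite{wmb}, is
\[
R_k=\int r_k(\eta)f\,d\x,\qquad
r_k(\eta)=(1-\eta)P[\mathrm{Bin}(k,\eta)>q]+\eta P[\mathrm{Bin}(k,\eta)\le q].
\]

Fix $s>0$, $L\ge1$, $\gamma\in(0,1]$, and a partition of $[0,1]^d$ into congruent dyadic cubes, called blocks. Let $\ell=\lceil s\rceil-1$. The class $\cF$ consists of the distributions for which every block has at least one of the following properties.
\begin{itemize}
\item It is \emph{pure}: one of $u_0,u_1$ vanishes almost everywhere on it.
\item It is \emph{regular}: on the block, $f\ge\gamma$, the partial derivatives of $u_0,u_1$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are H\"older with exponent $s-\ell$ and constant $L$.
\end{itemize}
The theorem of \cite{wmb} rests on the bias expansion of \cite{psv,sv}. That expansion is derived for densities that are smooth on the support of $f$, with $f$ bounded away from zero there and with only one class present near the boundary. After scaling, such a distribution lies in $\cF$ for some $L,\gamma$ and sufficiently small blocks. The lower bound on $f$ is not restated in \cite{wmb}, and we show at the end of Section IV that it cannot be dropped. Our object is the minimax MSE
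\[
\cM(N,k)=\inf_{\hat R}\,\sup_{\cF}\,\E\big[(\hat R-R_k)^2\big].
\]
Positive constants $c,C$ depend only on $d$ and $\cF$, unless a subscript shows further dependence, and may change from line to line. We take $N$ to be large.

Put
\[
\omega=\frac{d}{2s+d},\qquad k_N=N^{1-\omega}(\log N)^{\omega}.
\]
The exponents in \eqref{eq:rate} satisfy
\begin{equation}\label{eq:beta}
\beta_j=\frac{(1-\omega)j^2}{j-\omega}=(j-1)(1-\omega)+1-\omega^2+\frac{(1-\omega)\omega^2}{j-\omega}.
\end{equation}
Hence $\beta_1=1$, and the differences $\kappa_j=\beta_{j+1}-\beta_j$ increase strictly to $1-\omega$. We have $\kappa_1=(4s-d)/(4s+d)$ and $\kappa_2>0$. The first term of \eqref{eq:rate} is largest when $k\le N^{\kappa_1}$, and term $j\ge2$ is largest when $N^{\kappa_{j-1}}\le k\le N^{\kappa_j}$.

To track the dependence on $k$, let $z=2\eta-1$. Differentiating the binomial tail gives
\begin{equation}\label{eq:phi}
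r_k(\eta)=\frac{1-\varphi(z)}2,\qquad \varphi(z)=zV(z),\qquad V(z)=c_k\int_0^z(1-t^2)^q\,dt,
\end{equation}
where $c_k=k\binom{2q}{q}4^{-q}\asymp\sqrt k$ and $V(1)=1$. We can also write $R_k=\int\Psi(\bu)\,d\x$, with
\[
\Psi(\bw)=(w_0+w_1)\,r_k\Big(\frac{w_1}{w_0+w_1}\Big),\qquad \Psi(\mathbf 0)=0.
\]
Let $\cA=\{\bw:w_0,w_1\ge0,\ w_0+w_1\ge\gamma\}$, a closed convex set. For $\sigma\in\{0,1\}^j$, write $\partial_\sigma=\partial_{\sigma_1}\cdots\partial_{\sigma_j}$.

\begin{lem}\label{lem:der}
For all $j\ge1$, $\sigma\in\{0,1\}^j$, $z\in[-1,1]$ and $\bw\in\cA$,
\[
|\varphi^{(j)}(z)|+|\partial_\sigma\Psi(\bw)|\le j!\,A_j,\qquad A_j=C^j(1+k/j)^{(j-1)/2}.
\]
\end{lem}

\begin{proof}
For complex $\zeta$ with $|\zeta|\le\rho\le1$,
\[
|1-(z+\zeta)^2|\le1-z^2+2|z|\rho+\rho^2\le\exp(-z^2/2+3\rho^2).
\]
Thus $|V'(z+\zeta)|\le C\sqrt k\exp(-kz^2/4+3k\rho^2/2)$. Since $|V(z)|\le1$, both $V(z+\zeta)$ and $(z+\zeta)V'(z+\zeta)$ are bounded by $Ce^{2k\rho^2}$. So are $\varphi(z+\zeta)$ and $\varphi'(z+\zeta)$. Next,
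\[
2\,\partial_y\Psi(\bw)=1-\varphi(z)-(2y-1-z)\varphi'(z),\qquad z=\frac{w_1-w_0}{w_0+w_1}.
\]
Moving each coordinate of $\bw\in\cA$ by a complex number of modulus at most $\gamma\rho/4$ moves $z$ by at most $\rho$. Hence $|\partial_y\Psi|\le Ce^{2k\rho^2}$ on this polydisc. Apply Cauchy's estimates to $\varphi'$ and $\partial_y\Psi$ with $\rho=(1+k/j)^{-1/2}$, for which $k\rho^2\le j$.
\end{proof}

In particular, the influence function
\[
\psi(\x,y)=\partial_y\Psi(\bu(\x))=r_k(\eta(\x))+(y-\eta(\x))\,r_k'(\eta(\x))
\]
is bounded uniformly in $k$, and $\E\psi=R_k$. We write $\bar\psi=N^{-1}\sum_\nu\psi(\x_\nu,y_\nu)$.

\section{Ensemble Estimation of a Growing Basis}

Split the sample into halves $I$ and $I'$, with sizes differing by at most one. Choose an order $J$ with $2\le J\le\log N$, and disjoint groups $I_1,\dots,I_J\subset I$ of size $n=\lfloor N/(3J)\rfloor$. Let $h$ be the largest power of two not exceeding $n^{-1/(2s+d)}$, and set
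\[
\delta=n^{-(1-\omega)/2},\qquad \epsilon=n^{-\omega/2}.
\]
Then $\delta\asymp h^s\asymp(nh^d)^{-1/2}$ and $\delta\epsilon=n^{-1/2}$.

For $l\ge0$, let $\Pi_l$ be the orthogonal projection in $L_2([0,1]^d)$ onto piecewise polynomials of degree at most $\ell$ on the dyadic cubes of side $2^{-l}h$. Its kernel $K_l(\x,\x')$ is bounded by $C2^{dl}h^{-d}$ and vanishes unless $\x,\x'$ share a cube. The \emph{level-$l$ estimate} of $u_y$ from a set of observations is the average of $1\{y_\nu=y\}K_l(\x,\x_\nu)$ over that set. It is unbiased for $\Pi_lu_y(\x)$. On regular blocks, Taylor's theorem and the kernel bound give
\begin{equation}\label{eq:proj}
|u_y-\Pi_lu_y|\le C\delta2^{-sl},\qquad
\mathrm{Var}[\text{level-$l$ estimate from $n$ points}]\le C\delta^22^{dl}.
\end{equation}

The half $I'$ supplies a pilot. Let $U$ be the union of the blocks in which $I'$ contains both labels. Almost surely all these blocks are regular. Let $\tilde\bu(\x)$ be the point of $\cA$ nearest to the level-$0$ estimate of $\bu(\x)$ from $I'$, and put
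\[
\tilde\psi(\x,y)=1_U(\x)\,\partial_y\Psi(\tilde\bu(\x)).
\]
Since $\Psi$ is homogeneous of degree one, $\Psi(\tilde\bu)+\nabla\Psi(\tilde\bu)\cdot(\bu-\tilde\bu)=\nabla\Psi(\tilde\bu)\cdot\bu$. Taylor's formula therefore reads
\begin{equation}\label{eq:taylor}
\int_U\Psi(\bu)=\E[\tilde\psi\mid I']+\sum_{j=2}^J\sum_{\sigma\in\{0,1\}^j}T_\sigma+\mathrm{Rem},
\qquad
T_\sigma=\int\phi_\sigma\prod_{i=1}^j(u_{\sigma_i}-\tilde u_{\sigma_i}),
\end{equation}
where $\phi_\sigma=1_U\,\partial_\sigma\Psi(\tilde\bu)/j!$ satisfies $|\phi_\sigma|\le A_j$.

We estimate each $T_\sigma$ by an ensemble. Fix $\sigma\in\{0,1\}^j$. For $l\ge0$, let $u_{i,l}=\Pi_lu_{\sigma_i}$, and let $\hat u_{i,l}$ be its estimate from the group $I_i$. Set $u_{i,-1}=\hat u_{i,-1}=\tilde u_{\sigma_i}$ and
\[
g_{i,l}=u_{i,l}-u_{i,l-1},\qquad \hat g_{i,l}=\hat u_{i,l}-\hat u_{i,l-1}.
\]
On $U$, the $i$th factor of $T_\sigma$ equals $\sum_{l\ge0}g_{i,l}$, and the series converges absolutely and uniformly. Multiply out these series and group the products by the first position $i$ at which the level is largest. Given the other levels $\bl=(l_e)_{e\ne i}\in\mathbb{N}_0^{j-1}$, the level at position $i$ ranges over all integers from
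\[
\lambda=\max_{e\ne i}\,(l_e+1\{e<i\})
\]
upward. Summing over it gives
\[
T_\sigma=\sum_{i=1}^j\sum_{\bl}t_{i,\bl},\qquad
t_{i,\bl}=\int W\,(u_{\sigma_i}-u_{i,\lambda-1}),\qquad W=\phi_\sigma\prod_{e\ne i}g_{e,l_e}.
\]
With $\hat W=\phi_\sigma\prod_{e\ne i}\hat g_{e,l_e}$, the corresponding member of the ensemble is
\[
\hat t_{i,\bl}=\frac1n\sum_{\nu\in I_i}1\{y_\nu=\sigma_i\}\hat W(\x_\nu)-\int\hat W\,\hat u_{i,\lambda-1}.
\]
Let $S$ and $m$ denote the sum and the maximum of the entries of $\bl$. We define $\hat T_\sigma$ as the sum of the finitely many members with
\begin{equation}\label{eq:keep}
\epsilon\,2^{dS/2}\le2^{-s(S+m)}.
\end{equation}
As the proof below shows, this rule keeps a member when the bound on its noise is smaller than the bound on the term that it estimates.

Let $\Phi^I$ be the average of $\tilde\psi$ over $I$ plus the sum of all the $\hat T_\sigma$. Exchanging the halves gives $\Phi^{I'}$, and the final estimator is
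\[
\Phi_k=\frac{|I|\,\Phi^I+|I'|\,\Phi^{I'}}{N}.
\]

\begin{thm}\label{thm:upper}
(a) Let $0\le\kappa<1-\omega$ and $J=\lceil2/(1-\omega-\kappa)\rceil$. For all $k\le N^\kappa$,
\[
\sup_{\cF}\E\big[(\Phi_k-\bar\psi)^2\big]\le C_\kappa\max_{j\ge2}k^{j-1}N^{-\beta_j},
\qquad
\sup_{\cF}\E\big[(\Phi_k-R_k)^2\big]\le C_\kappa\max_{j\ge1}k^{j-1}N^{-\beta_j}.
\]
(b) If $k=o(k_N)$ and $J=\lfloor\log N\rfloor$, then $\sup_{\cF}\E[(\Phi_k-R_k)^2]\le N^{-(1-\omega^2)+o(1)}$.
\end{thm}

\noindent\textbf{Proof:}
Write $\|\cdot\|$ for the root mean square of a random variable. For $\x$ in a regular block, let $Z(\x)=1+|\bu(\x)-\tilde\bu(\x)|/\delta$. By Bernstein's inequality \cite{blm}, the centered level-$0$ estimate from $I'$ has $L_p$ norm at most
\[
C\Big(\sqrt{\frac{p}{|I'|h^d}}+\frac{p}{|I'|h^d}\Big).
\]
Since $|I'|\ge Jn$, this is at most $C\delta$ for $p\le4J$. Projection onto $\cA$ does not increase the distance to $\bu(\x)\in\cA$. Together with \eqref{eq:proj}, this gives
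\begin{equation}\label{eq:Z}
\E[Z(\x)^p]\le C^p,\qquad 1\le p\le4J.
\end{equation}
We first bound the error of one ensemble.

\begin{lem}\label{lem:ens}
For $2\le j\le J$ and $\sigma\in\{0,1\}^j$,
\[
\|\hat T_\sigma-T_\sigma\|\le C^jA_j\delta^j\,\Sigma_j,\qquad
\Sigma_j=\sum_{\bl\in\mathbb{N}_0^{j-1}}\min\big\{\epsilon2^{dS/2},\,2^{-s(S+m)}\big\}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:ens}]
By \eqref{eq:proj}, the following hold pointwise on regular blocks:
\begin{equation}\label{eq:pt}
|g_{e,l}|\le C\delta2^{-sl}Z,\qquad
|u_{\sigma_i}-u_{i,\lambda-1}|\le C\delta2^{-s\lambda}Z,\qquad
\E[\hat g_{e,l}^2\mid I']\le C\delta^22^{dl}Z^2.
\end{equation}
Since $\lambda\ge m$, the first two bounds and \eqref{eq:Z} give
\begin{equation}\label{eq:size}
\|t_{i,\bl}\|\le C^jA_j\delta^j2^{-s(S+m)}.
\end{equation}

Condition on $I'$ and on all groups other than $I_i$. The mean of $\hat t_{i,\bl}$ is then $t'=\int\hat W(u_{\sigma_i}-u_{i,\lambda-1})$. If $\lambda\ge1$, then $\hat t_{i,\bl}$ is the sample mean of $1\{y=\sigma_i\}(\hat W-\Pi_{\lambda-1}\hat W)(\x)$. If $\lambda=0$, it is the sample mean of $1\{y=\sigma_i\}\hat W(\x)$ minus a constant. Both functions vanish outside $U$, and $u_y\le L$ on $U$. In either case the conditional variance is at most $(L/n)\int\hat W^2$.

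The groups are independent, so $\E[t'\mid I']=t_{i,\bl}$. By the Efron--Stein inequality \cite{blm}, $\mathrm{Var}[t'\mid I']$ is at most the sum over $e\ne i$ of the expected variances when only $I_e$ is random. In that situation $t'$ is, up to a constant, the sample mean of $1\{y=\sigma_e\}(\Pi Y_e)(\x)$, where
\[
Y_e=\phi_\sigma\,(u_{\sigma_i}-u_{i,\lambda-1})\prod_{e'\ne i,e}\hat g_{e',l_{e'}},
\]
and $\Pi$ is the orthogonal projection $\Pi_{l_e}-\Pi_{l_e-1}$, or $\Pi_0$ if $l_e=0$. Its variance is at most $(L/n)\int Y_e^2$. Independence of the groups, \eqref{eq:pt} and \eqref{eq:Z} now yield
\begin{equation}\label{eq:noise}
\|\hat t_{i,\bl}-t_{i,\bl}\|^2\le\frac Ln\,\E\int\Big(\hat W^2+\sum_{e\ne i}Y_e^2\Big)
\le\frac{C^jA_j^2\delta^{2(j-1)}2^{dS}}{n}=C^jA_j^2\delta^{2j}\epsilon^22^{dS}.
\end{equation}
Use \eqref{eq:noise} for the members satisfying \eqref{eq:keep}, use \eqref{eq:size} for the others, and sum by the triangle inequality.
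\end{proof}

We need two bounds on $\Sigma_j$. The first is sharp in $n$, and the second is uniform in $j$.

\begin{lem}\label{lem:sum}
For $j\ge2$ we have $\delta^j\Sigma_j\le C_jn^{-\beta_j/2}$. Moreover, $\Sigma_j\le C_\tau^j\epsilon^\tau$ for every $\tau\in(0,1-\omega)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Write $S=(j-1)m-D$ with $D\ge0$. At most $(D+1)^{j-1}$ vectors $\bl$ have given values of $m$ and $D$. For fixed $D$, the two entries of the minimum are
\[
\epsilon\,2^{-dD/2}\,2^{d(j-1)m/2}\qquad\text{and}\qquad2^{sD}\,2^{-sjm}.
\]
One increases geometrically in $m$ and the other decreases geometrically. The sum of their minimum over $m$ is therefore at most $C$ times their common value at the real $m$ where they cross. That value is their weighted geometric mean with weights $\tau_j$ and $1-\tau_j$, where
\[
\tau_j=\frac{2sj}{2sj+d(j-1)}=\frac{(1-\omega)j}{j-\omega}
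\]
is chosen to cancel $m$. It equals $\epsilon^{\tau_j}2^{-\tau_jdD/(2j)}$. The sum over $D$ converges, so $\Sigma_j\le C_j\epsilon^{\tau_j}$. The first claim follows because $(1-\omega)j+\omega\tau_j=\beta_j$.

For the second claim, bound the minimum by $\epsilon^\tau2^{-S[(1-\tau)s-\tau d/2]}$. The bracket is positive when $\tau<1-\omega$, and the sum factors into $j-1$ convergent geometric series.
\end{proof}

We now assemble the estimator. Let $\bar\psi_I$ be the average of $\psi$ over $I$. By \eqref{eq:taylor},
\[
\Phi^I-\bar\psi_I=\Delta+\sum_\sigma(\hat T_\sigma-T_\sigma)-\mathrm{Rem}-\int_{U^c}\Psi(\bu),
\]
where $\Delta$ is the average of $\tilde\psi-\psi$ over $I$ minus its conditional mean given $I'$.

Consider first the discarded blocks. Since $r_k(0)=r_k(1)=0$ and $|r_k'|\le C$, we have $|\psi(\x,0)|\le C\eta$ and $|\psi(\x,1)|\le C(1-\eta)$. Thus both $\Psi(\bu)$ and $\sum_yu_y\psi(\cdot,y)^2$ are at most $C\min(u_0,u_1)$. If the smaller of the two class masses in a block is $\mu$, the block is discarded with probability at most $2e^{-|I'|\mu}$. The number of blocks is fixed, so
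\begin{equation}\label{eq:discard}
\Big\|\int_{U^c}\Psi(\bu)\Big\|\le\frac CN,\qquad \E\int_{U^c}\sum_yu_y\psi(\cdot,y)^2\le\frac CN.
\end{equation}
On $U$, Lemma \ref{lem:der} gives $|\tilde\psi-\psi|\le C\sqrt k\,\delta Z$. Hence
\[
\|\Delta\|+\Big\|\int_{U^c}\Psi(\bu)\Big\|\le C\sqrt{k/N}\,\delta+C/N\le CA_2\delta^2\Sigma_2,
\]
where we used $\Sigma_2\ge\epsilon$. Lemma \ref{lem:der}, convexity of $\cA$ and \eqref{eq:Z} also give $\|\mathrm{Rem}\|\le C^JA_{J+1}\delta^{J+1}$. Adding the bounds for both halves, we obtain
\begin{equation}\label{eq:master}
\|\Phi_k-\bar\psi\|\le\sum_{j=2}^JC^j(1+k/j)^{(j-1)/2}\delta^j\Sigma_j+C^J(1+k/J)^{J/2}\delta^{J+1},
\end{equation}
with $C$ independent of $J$, $k$ and $N$. In addition, $\|\bar\psi-R_k\|\le CN^{-1/2}$.

In part (a), $J$ is fixed and $n\asymp N$. By Lemma \ref{lem:sum}, the square of the $j$th term of \eqref{eq:master} is at most $C_\kappa k^{j-1}N^{-\beta_j}$. The square of the last term is at most $C_\kappa N^{-J(1-\omega-\kappa)}\le C_\kappa N^{-2}\le C_\kappa N^{-\beta_2}$. This proves (a).

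In part (b), $\delta^2\asymp(\log N)/k_N$. Fix $\tau\in(0,1-\omega)$ and put $B=C_\tau(k+J)\delta^2$ with $C_\tau$ large. Then $B=o(\log N)$. By Lemma \ref{lem:sum}, the $j$th term of \eqref{eq:master} is at most
\[
C_\tau\delta\epsilon^\tau(B/j)^{(j-1)/2}\le C_\tau\delta\epsilon^\tau e^{B/2}.
\]
The last term is at most $(B/J)^{J/2}$, which decays faster than any power of $N$. The MSE is therefore at most $N^{-(1-\omega)-\omega\tau+o(1)}$. The estimator does not depend on $\tau$, so we may let $\tau\uparrow1-\omega$. This proves (b). \hfill$\blacksquare$

\medskip
When $k=o(N^{\kappa_1})$, part (a) gives $\E[(\Phi_k-\bar\psi)^2]=o(N^{-1})$. The MSE is then $(\mathrm{Var}\,\psi+o(1))/N$, uniformly over $\cF$. In this range $\gamma$ and the block size need not be known. The classes $\cF$ increase as these quantities decrease and $L$ increases, and the estimator does not use $L$. By a diagonal argument, letting $\gamma$ and the block size tend to zero slowly enough gives one estimator with this property on every class.

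These bounds carry over to a density functional approximated by $G=\sum_{k\le K}\alpha_kR_k$. For $K\le N^{\kappa_1}$, the triangle inequality gives
\[
\E\Big[\Big(\sum_{k\le K}\alpha_k\Phi_k-G\Big)^2\Big]\le\frac CN\Big(\sum_{k\le K}|\alpha_k|\Big)^2,
\]
with a constant that does not depend on the size of the basis.

\section{Minimax Results}

We now show that no estimator improves on the rates of Theorem \ref{thm:upper}.

\begin{thm}\label{thm:rate}
For every $\kappa\in[0,1-\omega)$, all large $N$ and all odd $k\le N^\kappa$,
\[
c_\kappa\max_{j\ge1}k^{j-1}N^{-\beta_j}\le\cM(N,k)\le C_\kappa\max_{j\ge1}k^{j-1}N^{-\beta_j}.
\]
\end{thm}

\begin{thm}\label{thm:jump}
Let $k=k(N)$ be odd.

(a) If $k=N^{1-\omega+o(1)}$ and $k/k_N\to0$, then $\cM(N,k)=N^{-(1-\omega^2)+o(1)}$.

(b) If $k/k_N\to\infty$, then $\cM(N,k)=N^{-(1-\omega)+o(1)}$.
\end{thm}

Both proofs use a version of the moment-matching bound of \cite{lns,cl}. For continuous $F$ on $[-1,1]$, let $E_{j-1}(F)$ be its uniform distance from the polynomials of degree less than $j$, and let $\operatorname{osc}F=\max F-\min F$.

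\begin{lem}\label{lem:test}
Fix a density $f$ and disjoint sets $B_1,\dots,B_Q$, each of $f$-mass at most $\mu$. Let $|z_0|\le1/2$, and let $\zeta_i$ be supported in $B_i$ with $|\zeta_i|\le a\le1/2$. For $\theta\in[-1,1]^Q$, consider the distribution with marginal $f$ and $2\eta-1=z_0+\sum_i\theta_i\zeta_i$. Suppose that $R_k=\mathrm{const}+Q^{-1}\sum_iF(\theta_i)$ on this family and that
\begin{equation}\label{eq:cond}
Q\,(18N\mu a^2/j)^j\le1/100.
\end{equation}
Then, for $N$ above an absolute constant, every estimator has root mean squared error at least
\[
E_{j-1}(F)/8-3Q^{-1/2}\operatorname{osc}F
\]
at some member of the family.
\end{lem}

\begin{proof}
Write $E=E_{j-1}(F)$. We may assume $E>20Q^{-1/2}\operatorname{osc}F$. By Hahn--Banach duality (see \cite{lns}), there are two probability measures on $[-1,1]$ with the same moments of order less than $j$ whose integrals of $F$ differ by $2E$. Average each with the point mass at $0$ to obtain $\pi_0$ and $\pi_1$. Draw the $\theta_i$ independently from $\pi_0$ or from $\pi_1$. The two prior means of $R_k$ differ by $E$. By Chebyshev's inequality, $R_k$ is within $E/4$ of its prior mean with probability at least $0.99$.

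Give the statistician a Poisson number of observations with mean $2N$. This number is at least $N$ with probability $1-o(1)$, and the observations in different $B_i$ are independent. Let $\mathcal L_\theta$ be the likelihood ratio in $B_i$ of $\theta_i=\theta$ against $\theta_i=0$. The Poisson exponential formula gives
\[
\E_0[\mathcal L_\theta\mathcal L_{\theta'}]=e^{\Lambda_i\theta\theta'},\qquad
\Lambda_i=\frac{2N}{1-z_0^2}\int f\zeta_i^2\le\Lambda:=3N\mu a^2.
\]
Because $\int\mathcal L_\theta\,d\pi_0\ge1/2$, the $\chi^2$ divergence between the two mixtures in $B_i$ is at most
\[
2\,\E_0\Big(\int\mathcal L_\theta\,d(\pi_1-\pi_0)\Big)^2
=2\sum_{l\ge j}\frac{\Lambda_i^l}{l!}\Big(\int\theta^l\,d(\pi_1-\pi_0)\Big)^2
\le4\Big(\frac{e\Lambda}{j}\Big)^j\le\frac{0.04}{Q}.
\]
Here we used \eqref{eq:cond}, which also implies $e\Lambda/j\le1/2$. The full mixtures thus have $\chi^2$ divergence at most $e^{0.04}-1$, and total variation distance below $1/8$.

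Suppose that an estimator had error below $E/4$ with probability at least $3/4$ for every $\theta$. Comparing it with the midpoint of the prior means would give a test whose two error probabilities sum to at most $0.52+o(1)<7/8$. This is impossible, so the root mean squared error is at least $E/8$ for some $\theta$.
\end{proof}

We apply the lemma to the following family, in which $h$ denotes a new bandwidth with $1/h$ an integer. Take $f=1$ and divide $[0,1]^d$ into $Q=h^{-d}$ cubes $B_i$ of side $h$. Fix a smooth function $b$ with compact support in $(0,1)^d$, such that $0\le b\le1$ and $b=1$ on some ball. Let $b_i$ be its copy scaled to $B_i$, and put $\zeta_i=ab_i$ with $a=c_0h^s$. For small $c_0$ the family lies in $\cF$. By \eqref{eq:phi} and Lemma \ref{lem:der},
\[
F(\theta)=-\frac12\int_{[0,1]^d}\varphi(z_0+a\theta b(\x))\,d\x,\qquad \operatorname{osc}F\le Ca.
\]
Lemma \ref{lem:test} becomes
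\begin{equation}\label{eq:low}
h^{-d}\big(18c_0^2Nh^{2s+d}/j\big)^j\le\frac1{100}
\quad\Longrightarrow\quad
\sqrt{\cM(N,k)}\ge\frac{E_{j-1}(F)}8-Cah^{d/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The upper bound is Theorem \ref{thm:upper}(a). For the lower bound we show that, for each fixed $j$,
\begin{equation}\label{eq:fixedj}
\cM(N,k)\ge c_j\,k^{j-1}N^{-\beta_j}\qquad\text{if } k\le N^{1-\omega}\log N,\text{ and either } j\le2\text{ or }k\ge j.
\end{equation}

For $j=1$, concavity of $V$ on $[0,1]$ gives $\varphi'(z)\ge V(z)\ge z$ there. Compare the two distributions with $f=1$ and constant $z$ equal to $1/2$ or $1/2+N^{-1/2}$. Their values of $R_k$ differ by at least $N^{-1/2}/4$, and the Kullback--Leibler divergence between the samples is bounded. The two-point inequality gives $\cM(N,k)\ge c/N$.

Now let $j\ge2$. From \eqref{eq:phi},
\[
\varphi(z)=c_k\sum_{i=0}^q(-1)^i\binom qi\frac{z^{2i+2}}{2i+1}.
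\]
If $j$ is even, then $|\varphi^{(j)}(0)|\ge c_jk^{(j-1)/2}$, and we take $z_0=0$. If $j$ is odd, then $\varphi^{(j)}(0)=0$ and $|\varphi^{(j+1)}(0)|\ge c_jk^{j/2}$, while $|\varphi^{(j+2)}|\le C_jk^{(j+1)/2}$ by Lemma \ref{lem:der}. We then take $z_0$ to be a sufficiently small multiple of $k^{-1/2}$. In both cases
\[
|\varphi^{(j)}(z_0)|\ge c_jk^{(j-1)/2}.
\]
Choose $1/h=\lceil N^{j/((2s+d)j-d)}\rceil$. Then $h^{-d}(Nh^{2s+d})^j\le1$, so the condition in \eqref{eq:low} holds for small $c_0$, and $ah^{d/2}\le N^{-1/2}$. Moreover $a^2\asymp N^{-\beta_j/j}$ with $\beta_j/j>1-\omega$, so $a\sqrt k\to0$. Since $|\varphi^{(j+1)}|\le C_jk^{j/2}$, the derivative $\varphi^{(j)}$ keeps its sign and at least half its size on $[z_0-a,z_0+a]$. As $b\ge0$, it follows that
\[
|F^{(j)}|\ge c_ja^jk^{(j-1)/2}\quad\text{on }[-1,1].
\]
The $j$th difference of $F$ at $-1$ with step $2/j$ equals $(2/j)^jF^{(j)}(\theta)$ for some $\theta$, and its modulus is at most $2^jE_{j-1}(F)$. Hence $E_{j-1}(F)\ge c_jk^{(j-1)/2}N^{-\beta_j/2}$. The term subtracted in \eqref{eq:low} is at most $C\sqrt{\cM(N,k)}$ by the case $j=1$. This proves \eqref{eq:fixedj}.

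For $k\le N^\kappa$, the maximizing index $j$ is bounded in terms of $\kappa$, because $\kappa_j\uparrow1-\omega$. If this index is at least $3$, then $k\ge N^{\kappa_2}\ge j$ for large $N$. So \eqref{eq:fixedj} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
(a) The upper bound is Theorem \ref{thm:upper}(b). By \eqref{eq:fixedj} and \eqref{eq:beta}, for every fixed $j$,
\[
\cM(N,k)\ge N^{-(1-\omega^2)-(1-\omega)\omega^2/(j-\omega)+o(1)}.
\]
Let $j\to\infty$.

(b) For the upper bound, use $\int_U\Psi(\tilde\bu)$ with the pilot for $J=2$. The gradient of $\Psi$ is bounded on $\cA$ uniformly in $k$. By \eqref{eq:Z} and \eqref{eq:discard}, the MSE is at most $CN^{-(1-\omega)}$.

For the lower bound, fix $\xi\in(0,\omega/10)$ and take
\[
z_0=0,\qquad r=\lceil\xi\log N\rceil,\qquad j=2r,\qquad 1/h=\lceil(N/\log N)^{1/(2s+d)}\rceil.
\]
Choose $c_0$ so small that $9c_0^2/\xi\le e^{-1/\xi}$. The left side of the condition in \eqref{eq:low} is then at most $h^{-d}N^{-2}$, so the condition holds. For fixed $\xi$ we have $ka^2\asymp(k/k_N)\log N$, and hence $qa^2\ge r$ for large $N$.

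By \eqref{eq:phi}, $F(\theta)=-\frac12\theta^2H(\theta^2)$, where
\[
H(w)=c_ka^2\int b(\x)^2\int_0^1(1-wv)^q\,dt\,d\x,\qquad v=a^2b(\x)^2t^2.
\]
For $w\in[0,1]$, differentiating $r-1$ times and multiplying by $(-1)^{r-1}$ turns the inner integrand into
\[
q(q-1)\cdots(q-r+2)\,v^{r-1}(1-wv)^{q-r+1}\ge0.
\]
We may therefore restrict the integral to $b=1$ and $t\in[t_0/2,t_0]$, where $t_0=\sqrt{r/(qa^2)}\le1$. There $r/(4q)\le v\le r/q\le1/2$, so the integrand is at least $(r/8)^{r-1}e^{-2r}$. Since $c_ka^2t_0\ge ca$,
\[
|H^{(r-1)}|\ge ca\,(r/8)^{r-1}e^{-2r}\quad\text{on }[0,1].
\]
The mean value theorem for finite differences now gives
\[
\Big|\sum_{i=0}^r(-1)^i\binom riF\big(\sqrt{i/r}\big)\Big|
=\frac12\Big|\sum_{i=1}^r(-1)^i\binom{r-1}{i-1}H(i/r)\Big|\ge ca\,8^{-r}e^{-2r}.
\]
Since $F$ is even, its best approximation of degree less than $2r$ can be taken even. It is then a polynomial of degree less than $r$ in $\theta^2$, and the sum on the left annihilates it. Consequently
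\[
E_{2r-1}(F)\ge ca\,16^{-r}e^{-2r}\ge ca\,e^{-5r}\ge caN^{-5\xi}.
\]
This dominates $ah^{d/2}=aN^{-\omega/2+o(1)}$. By \eqref{eq:low}, $\cM(N,k)\ge c_\xi N^{-(1-\omega)-10\xi}$ for large $N$. Let $\xi\downarrow0$.
\end{proof}

\begin{cor}
For any sequence of odd $k=k(N)$, we have $\cM(N,k)=\mathcal{O}(N^{-1})$ if and only if $k=\mathcal{O}(N^{(4s-d)/(4s+d)})$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:rate}. For necessity, apply \eqref{eq:fixedj} with $j=2$ along the $N$ for which $k\le N^{1-\omega}\log N$, and Theorem \ref{thm:jump}(b) along the others.
\end{proof}

As an example, take $s=d/2$, so that $\omega=1/2$ and $k_N=\sqrt{N\log N}$. The minimax MSE is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Range of $k$ & Order of $\cM(N,k)$\\\hline
$k\le N^{1/3}$ & $N^{-1}$\\
$N^{1/3}\le k\le N^{7/15}$ & $kN^{-4/3}$\\
$N^{7/15}\le k\le N^{17/35}$ & $k^2N^{-9/5}$\\
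\quad$\vdots$ & \quad$\vdots$\\
$k=N^{1/2+o(1)}$ and $k/k_N\to0$ & $N^{-3/4+o(1)}$\\
$k/k_N\to\infty$ & $N^{-1/2+o(1)}$
\end{tabular}
\end{center}

Finally, we explain why the lower bound on $f$ is needed. Small densities are known to slow entropy estimation \cite{hjww}, and Lemma \ref{lem:test} shows the same effect here. Fix $k$, and take $j=k+1$ and $h=N^{-j/((s+d)j-d)}$. Place $Q\asymp h^{-d}$ cubes $B_i$ of side $h$ in one half of $[0,1]^d$, and set $f=c_0h^sb_i$ on $B_i$. Assign the remaining mass to a multiple of a fixed smooth density with compact support in the other half. With $z_0=0$ and $\zeta_i=\frac12 1_{B_i}$, both class densities have compact support and bounded $s$-H\"older norm on $\mathbb{R}^d$. Condition \eqref{eq:cond} holds with $\mu=c_0h^{s+d}$ and small $c_0$. The function $F$ is a multiple, of order $h^s$, of $\varphi(\theta/2)$, which has degree exactly $j$. The minimax MSE is therefore at least of order $h^{2s}$, which is of larger order than $N^{-1}$ whenever $s<dk/(k+1)$. Without a lower bound on $f$, smoothness $d/2$ thus gives no uniform parametric rate even for $k=3$.

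\section{Conclusion}

We have determined how accurately the $k$-NN error basis can be estimated when its size grows with the sample. An ensemble over tuples of bandwidths keeps the parametric rate up to the optimal limit $k\asymp N^{(4s-d)/(4s+d)}$, and it is minimax up to constants in each of the infinitely many regimes that follow. The exponent of the risk then jumps at $k\asymp k_N$. We have not determined the exponent when $k/k_N$ tends to a positive constant, nor the subpolynomial factors in Theorem \ref{thm:jump}. Our estimator uses $s$ and a pilot density estimate, and we do not know whether an ensemble of classifier error rates alone can attain the same bounds.

\end{document}
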